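# The exceptional 6×6 copositive matrices have the homotopy type of a closed surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copositive matrix is exceptional if it is not the sum of a positive semi-definite and a nonnegative matrix. We study the topology of the set of exceptional matrices of order $n$. For $n=5$ it has twelve components, all contractible. For $n=6$ it is homotopy equivalent to the closed non-orientable surface of genus 50. We construct an explicit equivalence from one of the families of extreme rays found by Afonin, Hildebrand and Dickinson, together with its scaled limits. For every $n\ge 6$ the set is connected, so every exceptional matrix of such an order can be deformed, through exceptional matrices, into the Horn matrix padded with zeros. In each order, the doubly nonnegative matrices which are not completely positive form a set of the same homotopy type.

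**Keywords:** copositive matrix, doubly nonnegative matrix, extreme ray, homotopy type

## 1 Introduction

The copositive cone $\mathcal{COP}^n$ consists of the real symmetric $n\times n$ matrices whose quadratic form is nonnegative on $\mathbb R^n_+$. It contains the sum $\mathcal S^n_++\mathcal N^n$ of the positive semi-definite cone and the cone of element-wise nonnegative matrices. The members of the difference
$$\mathcal E^n=\mathcal{COP}^n\setminus(\mathcal S^n_++\mathcal N^n)$$
are called *exceptional*. Diananda [6] showed that $\mathcal E^n$ is empty for $n\le4$. The basic example for $n=5$ is the Horn matrix, which has entries $-1$ on the edges of a 5-cycle and $+1$ elsewhere.

The extreme rays of $\mathcal{COP}^5$ were determined by Hildebrand [10], and those of $\mathcal{COP}^6$ by Afonin, Hildebrand and Dickinson [1]. In order 6, the exceptional extremal matrices with positive diagonal fall into 19 cases up to permutation. Hildebrand and Afonin [11] determined which of the resulting components do not lie on the boundary of another.

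These works describe individual pieces up to permutation. Here we ask about the space which contains all pieces and all their permuted copies. *Can every exceptional matrix be deformed into the Horn matrix without ceasing to be exceptional, and in how many essentially different ways?*

The closest earlier work concerns order 5. Burer, Anstreicher and Dür [5] showed that a doubly nonnegative $5\times5$ matrix which is not completely positive is a completely positive matrix plus a single extremal doubly nonnegative one. Pfeffer and Samper [17] found that the nontrivial part of the algebraic boundary of the completely positive cone consists of two orbits of twelve hypersurfaces.

The topology of a difference of two convex sets has recently been studied for entangled states [14] and for nonnegative forms which are not sums of squares [13]. Illmer and Netzer [13] prove that the latter set is path-connected. The map $A\mapsto\sum A_{ij}x_i^2x_j^2$ identifies $\mathcal E^n$ with a linear section of their set [16], but connectedness does not pass to this section.

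Indeed, we show that $\mathcal E^5$ has twelve contractible components, as the results of [5, 17] suggest. Our main results are that $\mathcal E^n$ is connected for all $n\geq6$, and that $\mathcal E^6$ is homotopy equivalent to a closed non-orientable surface $\Sigma$ of Euler characteristic $-48$. The cells of $\Sigma$ correspond to three cases in the list of [1], as shown in Table 1. The other cases add nothing to the homotopy type. For $n\ge7$ we prove only connectedness.

| cells of $\Sigma$ | number | stabilizer in $S_6$ | matrix at the centre of the cell |
|---|---|---|---|
| vertices | 180 | $S_2\times S_2$ | case 14 (Horn matrix with a doubled index) |
| pentagons | 72 | $D_5$ | case O5 (Horn matrix padded with zeros) |
| hexagons | 60 | $D_6$ | case 13 |

Table 1: The surface $\Sigma$ and the cases of [1, Section 5]. The surface has 360 edges.

Section 2 transfers the problem to the dual cones. Section 3 treats dual matrices of rank 3 by means of conics circumscribed about polygons, and constructs $\Sigma$. In Section 4 we show that for $n\le6$ rank 3 carries the whole homotopy type. In Section 5 we show that in any order every component contains a matrix of rank 3. The results are formalized in Theorems 6.1 and 6.2, and Section 7 lists open questions.

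### 1.1 Notations

The space $\mathcal S^n$ of real symmetric matrices carries the inner product $\langle A,X\rangle=\operatorname{tr}AX$. The all-ones vector is $\mathbf 1$, and the unit vectors are $e_i$. The graph $G(X)$ has an edge $ij$, $i\ne j$, whenever $X_{ij}\neq0$. Single vertices count as cliques.

The dual of $\mathcal{COP}^n$ is the completely positive cone $\mathcal{CP}^n$, generated by the matrices $uu^T$ with $u\ge0$. The dual of $\mathcal S_+^n+\mathcal N^n$ is the doubly nonnegative cone $\mathcal{DNN}^n=\mathcal S^n_+\cap\mathcal N^n$. A doubly nonnegative matrix is completely positive if its rank is at most 2 or its graph is bipartite [3]. We put
$$\mathcal B^n=\mathcal{DNN}^n\setminus\mathcal{CP}^n .$$
Let $\mathcal B^n_3$ be the set of matrices of rank 3 in $\mathcal B^n$, and $\mathcal B^n_{3,+}$ the set of those which also have positive entries.

For a subspace $L\subset\mathbb R^n$, let $K_L=L\cap\mathbb R^n_+$, and let $\ell_i$ be the restriction of the $i$-th coordinate to $L$. The $\ell_i$ generate the dual cone of $K_L$. Let $\mathcal S(L)$ be the space of symmetric matrices with range in $L$, and let $\mathcal{DNN}(L)=\mathcal{DNN}^n\cap\mathcal S(L)$. Quadratic forms $q$ on $L$ are paired with $\mathcal S(L)$ by $\langle q,uu^T\rangle=q(u)$, so that $\langle\ell_i\ell_j,X\rangle=X_{ij}$. The bilinear form of $q$ is written $q(u,v)$.

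All our spaces are semi-algebraic or are finite cell complexes. Hence their components are path-connected, and weak homotopy equivalences between them are homotopy equivalences. We use two further tools.

* **Fibre lemma.** Let $U$ be an open subset of a vector bundle over $Y$. If all fibres of $U\to Y$ are non-empty and contractible, then $U\to Y$ is a homotopy equivalence. Indeed, the map is a microfibration with contractible fibres, hence a Serre fibration [19, Lemma 2.2].
* **Nerve lemma** [4, 9]. Let a triangulated space $Y$ be covered by finitely many subcomplexes $Y_i$, such that every non-empty intersection $Y_I=\bigcap_{i\in I}Y_i$ is contractible. Let $\Delta^I$ be the simplex on $I$. Then the projections of $\bigcup_I Y_I\times\Delta^I$ to $Y$ and to the nerve of the cover are homotopy equivalences. This applies to closed semi-algebraic covers of a locally compact semi-algebraic set.

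## 2 Passage to the dual cones

For a closed convex cone $\mathcal K\subset\mathcal S^n$, let $p_{\mathcal K}(A)$ be the point of $\mathcal K$ nearest to $-A$. This point $Z$ is the unique minimizer of $\frac12\|Z\|^2+\langle A,Z\rangle$ on $\mathcal K$. It depends continuously on $A$, satisfies $\langle A,Z\rangle=-\|Z\|^2$, and vanishes exactly when $A\in\mathcal K^*$. Put
$$f=p_{\mathcal{DNN}^n},\qquad g=p_{\mathcal{COP}^n}.$$
The first lemma uses nothing but the duality of nested cones.

**Lemma 2.1.** *The maps $f:\mathcal E^n\to\mathcal B^n$ and $g:\mathcal B^n\to\mathcal E^n$ are mutually inverse homotopy equivalences.*

*Proof.* If $A\in\mathcal{COP}^n$ and $X\in\mathcal{DNN}^n$ satisfy $\langle A,X\rangle<0$, then $A\in\mathcal E^n$ and $X\in\mathcal B^n$. Hence the maps are well defined. For $A\in\mathcal E^n$, both $A$ and $g(f(A))$ have negative inner product with $f(A)$, so the segment joining them lies in $\mathcal E^n$. The same argument applies to $f\circ g$. □

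We call a non-zero $X\in\mathcal{DNN}^n$ *reduced* if $X-uu^T\notin\mathcal{DNN}^n$ for every non-zero $u\ge0$. Equivalently, the range of $X$ contains no non-zero $u\ge0$ whose support is a clique of $G(X)$. This notion is used in [5] and is the analogue of the edge states of [15]. Reduced matrices belong to $\mathcal B^n$. If a reduced matrix is a sum of non-zero doubly nonnegative matrices, then each summand is reduced.

**Lemma 2.2.** *Let $A\in\mathcal{COP}^n$ and let $L\subset\mathbb R^n$ be a subspace. Then $Z=p_{\mathcal{DNN}(L)}(A)$ is zero or reduced. In particular, $f(A)$ is reduced for $A\in\mathcal E^n$.*

*Proof.* Suppose $Z-uu^T\in\mathcal{DNN}^n$ with $0\ne u\geq0$. Then $u\in L$ and $Z\pm uu^T\in\mathcal{DNN}(L)$, so optimality gives $u^T(A+Z)u=0$. But $u^TAu\ge0$ and $u^TZu\ge\|u\|^4>0$. □

**Lemma 2.3.** *The inclusion $\mathcal B^n_{3,+}\to\mathcal B^n_3$ is a homotopy equivalence.*

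*Proof.* For $\varepsilon>0$ the map
$$X\mapsto(I+\varepsilon\mathbf 1\mathbf 1^T)X(I+\varepsilon\mathbf 1\mathbf 1^T)\tag{1}$$
preserves the rank and sends non-zero doubly nonnegative matrices to ones with positive entries. Since $\mathcal{CP}^n$ is closed, a compact subset of $\mathcal B^n_3$ stays in $\mathcal B^n_3$ for all small $\varepsilon\geq0$. Thus every map of a disc to $\mathcal B^n_3$ with boundary in $\mathcal B^n_{3,+}$ can be deformed, as a map of pairs, into $\mathcal B^n_{3,+}$. □

## 3 Matrices of rank three

### 3.1 Circumscribed conics

In this subsection $L$ has dimension 3 and contains a positive vector. This holds for the range of any $X\in\mathcal B^n_3$ with positive diagonal, since $X\mathbf 1>0$. Then $K_L$ is the cone over a polygon. Let $u^1,\dots,u^k$ generate its extreme rays, in cyclic order. Any three of them are linearly independent. Each $\ell_i$ vanishes on at most two of them, and if on two, then on consecutive ones.

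Let $Q$ be the pointed cone of quadratic forms on $L$ which are nonnegative on $K_L$. Let $Q_0\subset Q$ be the cone generated by the positive semi-definite forms and the products $\ell_i\ell_j$. It is closed, being the sum of two closed subcones of a pointed cone. The duals of $Q$ and $Q_0$ are $\mathcal{CP}^n\cap\mathcal S(L)$ and $\mathcal{DNN}(L)$, respectively.

We call $q\in Q$ *circumscribed* if it has signature $(+,-,-)$ and vanishes on at least five of the $u^j$.

**Lemma 3.1.** *A matrix $X\in\mathcal{DNN}(L)$ belongs to $\mathcal B^n$ if and only if $\langle q,X\rangle<0$ for some circumscribed form $q$. In particular, this requires $k\ge5$.*

For triangles and quadrilaterals compare [2].

*Proof.* It suffices to show that an extremal element $q$ of $Q$ lies in $Q_0$ or is circumscribed. This is clear if $q$ has no negative eigenvalue.

Suppose $q$ has exactly one negative eigenvalue. Then $\{q<0\}=C\cup(-C)$ for an open convex cone $C$. Separating $K_L$ from $C$ and from $-C$, we get linear forms $m,m'$, nonnegative on $K_L$, with $m<0<m'$ on $C$. The product $mm'$ lies in $Q_0$ and is positive in the interior of $K_L$. Moreover, $mm'\ge0$ implies $q\geq0$. By the S-lemma [18], $q-\lambda mm'$ is positive semi-definite for some $\lambda\ge0$. Hence $q\in Q_0$.

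Otherwise $q$ has signature $(+,-,-)$, and $K_L$ lies in one nappe of the cone $\{q\ge0\}$. Therefore $q(u^i,u^j)>0$ for $i\neq j$. If $q$ vanished on at most four of the $u^j$, some form $q'$ not proportional to $q$ would vanish on them too. For small $\varepsilon$, the bilinear forms of $q\pm\varepsilon q'$ would be nonnegative on all pairs $(u^i,u^j)$, contradicting extremality. □

**Lemma 3.2.** *Let $k\in\{5,6\}$. Then circumscribed forms exist. Moreover, some $X\in\mathcal{DNN}(L)$ with positive entries satisfies $\langle q,X\rangle<0$ for all circumscribed $q$.*

*Proof.* For $ij=12,23,34,41$, let $m_{ij}\neq0$ be a linear form which vanishes on $u^i,u^j$ and is nonnegative on $u^1,\dots,u^4$. For $\beta>0$ put
$$q_\beta=m_{12}m_{34}+\beta\, m_{23}m_{41}.$$
This form vanishes on $u^1,\dots,u^4$. In the basis $u^1,u^2,u^3$ its matrix has zero diagonal and positive off-diagonal entries, so its signature is $(+,-,-)$. We also have $q_\beta(u^2,u^j)>0$ for all $j\ne2$. Hence all $u^j$ with $q_\beta(u^j)\ge0$ lie in the same nappe.

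For $j\ge5$, the form $m_{41}$ is negative on $u^j$ and the other three are positive. So $q_\beta(u^j)$ decreases in $\beta$ and vanishes at a unique $\beta_j>0$. Thus $q_\beta\in Q$ if and only if $\beta\le\min_j\beta_j$, and at equality $q_\beta$ is circumscribed.

A form vanishing on five given $u^j$ is unique up to a factor. If $k=5$, or if $k=6$ and $\beta_5=\beta_6$, there is therefore just one circumscribed form up to a positive factor, and it vanishes on all $u^j$.

In the remaining case, no non-zero form vanishes on all six rays. By the above, exactly one of $u^5,u^6$ is a ray on which some circumscribed form is positive. By cyclic symmetry this holds for any two consecutive rays, so such rays alternate. After renumbering, all circumscribed forms vanish on $u^1,u^3,u^5$.

In each case the common zeros of the circumscribed forms among the $u^j$ span $L$, and no product $\ell_i\ell_j$ vanishes on all of them. So no non-zero element of $Q_0$ vanishes on all of them. Choose a representative of each of the finitely many rays of circumscribed forms. Their convex hull does not contain $0$, since $Q$ is pointed, and hence is disjoint from $Q_0$. Separation gives $X\in\mathcal{DNN}(L)$ which is negative on this hull. Adding a small multiple of $ww^T$, with $w\in L$ positive, makes the entries positive. □

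Let $\mathcal G^n$ be the set of 3-dimensional subspaces $L\subset\mathbb R^n$ which contain a positive vector and have $k\ge5$. It is open in the Grassmannian. Put $\mathcal C^n=\{L\in\mathcal G^n\mid\mathbf 1\in L\}$.

**Corollary 3.3.** *For $n\in\{5,6\}$, the map $\mathcal B^n_{3,+}\to\mathcal G^n$, $X\mapsto\operatorname{range}X$, and the inclusion $\mathcal C^n\to\mathcal G^n$ are homotopy equivalences.*

*Proof.* The set $\mathcal B^n_{3,+}$ is open in the vector bundle over $\mathcal G^n$ with fibres $\mathcal S(L)$. By Lemma 3.1 its fibre over $L$ is a union of convex sets, one for each circumscribed form. Since $k\le n$, Lemma 3.2 gives a point common to all of them. So the fibre lemma applies.

The lemma applies also to the set of pairs $(L,w)$ with $L\in\mathcal G^n$ and $w\in L$ positive. The map $(L,w)\mapsto(\operatorname{diag}(w)^{-1}L,w)$ identifies this set with $\mathcal C^n\times\mathbb R^n_{++}$, which proves the second claim. □

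### 3.2 The surface

A *pentagon* is an unoriented 5-cycle on five of the indices $1,\dots,6$. A *hexagon* is an unoriented 6-cycle on all of them. A *doubled pentagon* is an unoriented 5-cycle whose nodes are a pair $\{a,b\}$ and the four remaining indices. There are 72 pentagons, 60 hexagons and 180 doubled pentagons.

Define a cell complex $\Sigma$ as follows.

* The vertices are the doubled pentagons.
* The edges are the 360 pairs $(\sigma,a)$ of a hexagon and an index. The endpoints of $(\sigma,a)$ are obtained by merging $a$ with one of its two neighbours in $\sigma$.
* Each hexagon $\sigma$ gives a 2-cell bounded by the six edges $(\sigma,a)$.
* Each pentagon $\tau$, with missing index $a$, gives a 2-cell bounded by the five edges $(\sigma,a)$ for which $\sigma$ arises by inserting $a$ into $\tau$.

Each edge lies on two 2-cells. Around a vertex with pair $\{a,b\}$ there is a cycle of four 2-cells. These are the two hexagons obtained by ordering the pair, alternating with the two pentagons obtained by deleting one of its members. Hence $\Sigma$ is a closed surface, on which $S_6$ acts.

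The surface is connected, because transpositions of neighbours connect all hexagons. Its Euler characteristic is
$$180-360+(72+60)=-48 .$$
If $\Sigma$ were orientable, the action on orientations would be a homomorphism $S_6\to\{\pm1\}$, and even permutations would preserve orientation. But $(2\,6)(3\,5)$ acts on the cell of the hexagon $123456$ as a reflection. So $\Sigma$ is non-orientable, of genus 50.

**Lemma 3.4.** *The space $\mathcal C^5$ has twelve components, which are contractible and are permuted transitively by $S_5$. The space $\mathcal C^6$ is joined to $\Sigma$ by a chain of $S_6$-equivariant maps, each of which is a homotopy equivalence.*

*Proof.* A subspace $L\in\mathcal C^n$ consists of the vectors $(h(z_1),\dots,h(z_n))$, where $h$ runs through the affine functions on $\mathbb R^2$. The points $z_i\in\mathbb R^2$ are determined up to an affine bijection. The dual of $K_L$ is the cone over their convex hull. So $\mathcal C^n$ is the space of $n$-tuples of points whose convex hull has at least five vertices, modulo affine bijections.

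Modulo affine bijections, the strictly convex $k$-gons with a prescribed cycle of labels form a contractible space. For $k=3$ this space is a point. The admissible positions of a further vertex between two given neighbours form a non-empty open convex set, so the fibre lemma gives the induction step. This settles $n=5$.

Let $n=6$. For a pentagon $\tau$, let $\mathcal P_\tau\subset\mathcal C^6$ consist of the tuples in which the points labelled by $\tau$ are the vertices of the hull, in the order $\tau$. For a hexagon $\sigma$, let $\mathcal H_\sigma\subset\mathcal C^6$ consist of the tuples in which all points lie on the boundary of the hull, in the order $\sigma$, where two neighbours may coincide. These sets are closed in $\mathcal C^6$ and cover it. There are four kinds of tuples:

* six vertices, in which case the tuple lies in one set $\mathcal H_\sigma$;
* five vertices and an interior point, in which case it lies in one set $\mathcal P_\tau$;
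* five vertices and a point inside a side, in which case it lies in the two sets attached to an edge of $\Sigma$;
* five vertices, one of them double, in which case it lies in the four sets attached to a vertex of $\Sigma$.

Thus the cover has the same nerve as the cover of $\Sigma$ by its closed 2-cells.

A vertex of $\Sigma$ is determined by its two pentagons, and also by its two hexagons. Hence every non-empty intersection of closed 2-cells is a 2-cell, an edge or a vertex. The corresponding intersections in $\mathcal C^6$, except for the sets $\mathcal H_\sigma$ themselves, are products of the space of convex pentagons with a disc, a segment or a point.

Finally, number the points along $\sigma$ and consider the homotopy $z_i\mapsto(1-t)z_i+tz_{i+1}$, $0\le t\le\frac12$. For $t>0$ it sends $\mathcal H_\sigma$ into its contractible subset of strictly convex hexagons. So $\mathcal H_\sigma$ is contractible too. The nerve lemma applies to both covers, and its maps are equivariant. □

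## 4 Reduction to rank three in orders five and six

By Lemma 2.2, the equivalence $f$ takes its values among the reduced matrices. We now determine enough of their structure to retract them to rank 3.

### 4.1 Reduced matrices

**Lemma 4.1.** *A reduced matrix with $m$ non-zero rows has rank at least $3$ and at most $m-2$.*

*Proof.* The lower bound holds because the matrix $X$ is not completely positive. For the upper bound, delete the zero rows. Then $e_1$ is not in the range, so $X$ is singular. Suppose the kernel is spanned by a single vector $p$. Then $p_1\ne0$, and $(Xp)_1=0$ gives an index $j$ with $X_{1j}>0$ and $p_1p_j<0$. The vector $|p_j|e_1+|p_1|e_j$ lies in the range and is supported on a clique, a contradiction. □

Let $X\in\mathcal B^n_3$ have positive diagonal. It is the Gram matrix of vectors in $\mathbb R^3$, each of which has positive inner product with their sum. After a positive diagonal scaling, which does not affect reducedness or the graph, $X$ is the Gram matrix of points $z_1,\dots,z_n$ in an affine plane not containing $0$. Its range then consists of the value vectors of the affine functions on this plane. By Lemma 3.1, the convex hull of the $z_i$ has at least five vertices.

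Part (a) of the next lemma is a spherical form of the observation of Hopf and Pannwitz [12] that two diameters of a planar set meet. Part (b) is essentially contained in [5].

**Lemma 4.2.** *Let $X$ and $z_1,\dots,z_n$ be as above.*

*(a) If $X_{ab}=X_{cd}=0$, then the segments $[z_a,z_b]$ and $[z_c,z_d]$ intersect.*

*(b) If $n=5$ and $X$ is reduced, then $G(X)$ is the boundary cycle of the convex hull.*

*Proof.* (a) Choose orthonormal coordinates whose first two axes point along $z_a$ and $z_b$. The first two coordinates of $z_c$ and $z_d$ are nonnegative. Since $z_c\perp z_d$, the product of their third coordinates is nonpositive. So some point of $[z_c,z_d]$ lies in the cone spanned by $z_a,z_b$, and hence in $[z_a,z_b]$.

(b) Each side of the hull gives a nonnegative vector in the range, supported on the other three vertices. So any three consecutive vertices contain a non-edge of $G(X)$. By (a), no side can then be a non-edge. Consequently all five diagonals are non-edges. □

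Let $H$ be the graph on $\{1,\dots,6\}$ with edges
$$12,\ 23,\ 34,\ 15,\ 16,\ 45,\ 46,\ 56,$$
and let $H^-$ be $H$ without the edge $56$.

**Lemma 4.3.** *If $X\in\mathcal{DNN}^6$ is reduced and has rank 4, then $G(X)$ is isomorphic to $H$ or to $H^-$.*

*Proof.* By Lemma 4.1, $X$ has positive diagonal. Let $L$ be its range, and write $X$ as a sum of extremal elements $X'$ of $\mathcal{DNN}^6$. Each $X'$ is reduced, has range in $L$, and satisfies $G(X')\subset G(X)$. In particular, the support of a non-zero column of $X'$ is not a clique of $G(X)$.

Each $X'$ has rank 3. This is known [8], and can be seen as follows. Since $\dim\mathcal S(L)=10$, an extremal $X'$ of rank 4 would need nine zeros above the diagonal, so $G(X')$ would have at most six edges. Every vertex has two non-adjacent neighbours, by the remark on columns. So $G(X')$ would be a 6-cycle, and $X'$ would be completely positive.

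*Case 1: every $X'$ has a zero row.* By Lemmas 4.1 and 4.2(b), each $G(X')$ is a 5-cycle plus an isolated vertex. By the remark on columns, this cycle is induced in $G(X)$. As $X$ has positive diagonal, two of these cycles have different vertex sets. Their four common vertices induce a path. Within this path, each of the other two vertices is adjacent exactly to the two ends. This is the assertion.

*Case 2: some $X'$ has positive diagonal.* Scale $X$ and $X'$ simultaneously so that $X'$ is the Gram matrix of points $z_1,\dots,z_6$ as above. Choose $y\in L$ outside the range of $X'$. For every affine function $h$, the vector $(y_i-h(z_i))_i$ is a non-zero element of $L$.

Lift the vertices of the convex hull to the heights $y_i$ and take the lower convex hull. Refining if necessary, we get a triangulation with the following property: for each triangle, the affine function $h$ which interpolates $y$ on it satisfies $h(z_i)\le y_i$ at all vertices. We call it a *lower triangulation* for $y$. The *ear* at a vertex is the triangle formed with its two neighbours. Every triangulation of the hull contains ears at two non-adjacent vertices.

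Suppose the hull is a hexagon. Lower triangulations for $y$ and for $-y$ have no common triangle, since $y$ is not affine. So together they contain ears at four different vertices, two of which must be opposite. Each ear gives a non-zero nonnegative vector of $L$ supported in the complementary triple. Hence each of two complementary triples of consecutive vertices contains a non-edge of $G(X)$, and so of $G(X')$. This contradicts Lemma 4.2(a).

So the hull is a pentagon. Let $c$ be any index such that the other five points are its vertices, and write $z_c=\sum_{j\ne c}s_jz_j$ as a convex combination. Let $X''$ be the submatrix of $X'$ obtained by deleting row and column $c$. Then $X'=SX''S^T$ for a nonnegative matrix $S$ of full column rank. Hence $X''$ is reduced, and its graph is the boundary cycle.

Replacing $y$ by $-y$ if necessary, assume $y_c\ge\sum s_jy_j$. Then an affine function which is at most $y$ on the five vertices is also at most $y_c$ at $z_c$. So each of the two ears of a lower triangulation gives a non-zero nonnegative vector of $L$, supported in $c$ and the side opposite to the ear. We conclude:

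$(\ast)$ *There are two disjoint sides of the pentagon, neither of which forms a clique of $G(X)$ together with $c$.*

For a vertex $z_j$, we have $X'_{cj}=0$ exactly when $z_c$ lies on the side opposite to $z_j$. If $z_c$ is not a vertex, this happens for at most one $j$, contradicting $(\ast)$.

We may therefore number the points so that the vertices are $z_1,z_2,z_3,z_4,z_5=z_6$, in this order. Then $G(X')=H$. Columns 2, 3 and 5 of $X'$ show that $X_{13}=X_{24}=X_{14}=0$. Now apply $(\ast)$ with $c=5$ and with $c=6$. Since $\{1,5,6\}$ and $\{4,5,6\}$ are cliques, the two sides must be $12$ and $34$. Hence $X_{c2}=X_{c3}=0$ for both values of $c$, and $G(X)=H$. □

### 4.2 Retraction

**Lemma 4.4.** *Let $n\in\{5,6\}$, and let $\mathcal M$ be the set of reduced matrices of order $n$. There is a continuous map $R:\mathcal M\to\mathcal B^n_3$ which fixes the matrices of rank 3, such that every segment $[X,R(X)]$ lies in $\mathcal B^n$.*

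*Proof.* For $n=5$ take the identity, by Lemma 4.1. Let $n=6$, and consider first the closed subset $\mathcal M_H=\{X\in\mathcal M\mid G(X)\subset H\}$ of $\mathcal M$.

Let $X\in\mathcal M_H$ be the Gram matrix of $v_1,\dots,v_6$. No non-zero column is supported on a clique. So column 2 is zero or $X_{12},X_{23}>0$, and column 3 is zero or $X_{23},X_{34}>0$. At most one column is zero, by Lemma 4.1. It follows that $X_{12},X_{23},X_{34}>0$. The vectors $v_2,v_3,v_4$ are linearly independent, as one sees by pairing a linear relation successively with $v_1,v_2,v_3$.

Define $R(X)$ as the Gram matrix of the orthogonal projections of the $v_i$ onto the span of $v_2,v_3,v_4$. It has rank 3, depends continuously on $X\in\mathcal M_H$, and equals $X$ if $X$ has rank 3.

Let $X$ have rank 4 and range $L$. The edge $56$ is the only one whose removal makes $H$ triangle-free, so Lemma 4.3 gives $G(X)\in\{H,H^-\}$. We have $X-R(X)=yy^T$, where $y$ spans the space of vectors of $L$ supported in $\{1,5,6\}$. Let $v_2^*,v_3^*,v_4^*$ be the basis dual to $v_2,v_3,v_4$ in their span. The projections of $v_1,v_5,v_6$ are $X_{12}v_2^*$, $X_{45}v_4^*$ and $X_{46}v_4^*$. Moreover,
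$$\langle v_2^*,v_4^*\rangle=\frac{X_{23}X_{34}}{\det (X_{ij})_{i,j\in\{2,3,4\}}}>0 .$$
So $R(X)$ is doubly nonnegative with graph $H$.

All matrices in $[X,R(X)]$ thus have range in $L$ and graph contained in $H$. They are reduced, provided that no non-zero $u\ge0$ in $L$ is supported on a clique of $H$. Suppose such a $u$ exists. Since $X$ is reduced, we must have $X_{56}=0$ and $u_5u_6>0$, with support in $\{1,5,6\}$ or in $\{4,5,6\}$. In the first case $u$ is a multiple of $y$, whereas $y_5y_6=-R(X)_{56}<0$. The second case is excluded in the same way after reversing the path $1234$.

Carry out this construction for each permuted copy of $H$, with one fixed numbering for each copy. A reduced matrix of rank 4 belongs to exactly one of the resulting closed sets. Hence the maps agree on overlaps, and they agree with the identity on the closed subset of $\mathcal M$ of matrices of rank 3. They therefore glue to a continuous map. □

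**Lemma 4.5.** *For $n\in\{5,6\}$, the inclusion $\iota:\mathcal B^n_3\to\mathcal B^n$ is a homotopy equivalence.*

*Proof.* Put $F=R\circ f\circ g$. By Lemmas 2.1, 2.2 and 4.4, $\iota\circ F$ is homotopic to the identity. By Lemma 2.3, it remains to show that the restriction of $F$ to $\mathcal B^n_{3,+}$ is homotopic, within $\mathcal B^n_3$, to the inclusion.

Let $X\in\mathcal B^n_{3,+}$ have range $L$, and let $P_X$ be the orthogonal projector onto its kernel. Put
$$Z(X,t)=f\big(g(X)+tP_X\big)\quad(0\le t<\infty),\qquad Z(X,\infty)=p_{\mathcal{DNN}(L)}(g(X)).$$
We have $\langle g(X)+tP_X,X\rangle=\langle g(X),X\rangle<0$. So all these matrices are non-zero, and they are reduced by Lemma 2.2.

We check continuity at $t=\infty$. Write $\Phi_X(W)=\frac12\|W\|^2+\langle g(X),W\rangle$. Then $Z(X,t)$ minimizes $\Phi_X(W)+t\langle P_X,W\rangle$ over $\mathcal{DNN}^n$, with the convention $\infty\cdot0=0$. Let $(X_k,t_k)\to(X,\infty)$ and $Z_k=Z(X_k,t_k)$. Comparison with $W=0$ shows that $Z_k$ and $t_k\langle P_{X_k},Z_k\rangle$ are bounded. So every accumulation point $Z^*$ lies in $\mathcal{DNN}(L)$.

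Let $W\in\mathcal{DNN}(L)$ have positive entries. The matrices $W_k=(I-P_{X_k})W(I-P_{X_k})$ tend to $W$. For large $k$ they are doubly nonnegative, so $\Phi_{X_k}(Z_k)\le\Phi_{X_k}(W_k)$. In the limit, $\Phi_X(Z^*)\le\Phi_X(W)$. Such $W$ are dense in $\mathcal{DNN}(L)$, whence $Z^*=Z(X,\infty)$.

Thus $R(Z(X,t))$, $t\in[0,\infty]$, is a homotopy in $\mathcal B^n_3$ from $F(X)$ to $Z(X,\infty)$. The segment from $Z(X,\infty)$ to $X$ lies in $\mathcal{DNN}(L)$ and has negative inner product with $g(X)$. So it lies in $\mathcal B^n_3$ and completes the homotopy. □

## 5 Arbitrary order

For $n\ge7$ we have no description of the reduced matrices. We use instead a dimension count at one edge of a polytope. It was suggested by the theorem of Gyárfás and Lehel [7] on the order plus size of graphs that are critical for the vertex cover number, in which the 5-cycle is a sporadic case of equality.

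**Lemma 5.1.** *Every component of $\mathcal B^n$ contains a matrix of rank 3.*

*Proof.* Let $r\ge3$ be the least rank in the component, attained at $X=VV^T$ with $V\in\mathbb R^{n\times r}$. Applying (1) and then perturbing $V$, we may assume that $X$ has positive entries and that all $r\times r$ minors of $V$ are non-zero. Let $L$ be the range of $X$. Any $r$ of the forms $\ell_i$ are then linearly independent.

Consider the pointed polyhedral cone $\Pi=\mathcal S(L)\cap\mathcal N^n$. If a face of $\Pi$ contains a completely positive matrix, it contains all the summands $ww^T$, $w\ge0$, of any decomposition of that matrix.

Let $\mathcal W$ be the component of $X$ in $\Pi\setminus\mathcal{CP}^n$. *Every element of $\mathcal W$ is positive definite on $L$.* Otherwise, the first point at which definiteness fails on a path from $X$ would be an element of $\mathcal B^n$ of rank less than $r$, in the same component as $X$.

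*Step 1: a two-dimensional face.* Write $X$ as a sum of extremal elements of $\Pi$. One of them has negative inner product with $g(X)$, and so is joined to $X$ by a segment in $\mathcal W$. On the other hand, $\Pi$ contains matrices of rank 1, so not all its extreme rays lie in $\mathcal W$. The graph of a polytope is connected. Hence $\Pi$ has a two-dimensional face $\Psi_0$ spanned by some $Y\in\mathcal W$ and some $Y'\notin\mathcal W$.

The segment $[Y,Y']$ meets $\mathcal{CP}^n$, so $uu^T\in\Psi_0$ for some non-zero $u\in K_L$. Suppose $u=v+w$ with linearly independent $v,w\in K_L$. Then $\Psi_0$ would contain the three independent matrices $vv^T$, $ww^T$ and $vw^T+wv^T$. So $u$ is extremal in $K_L$, and the set $S=\{i\mid u_i=0\}$ has exactly $r-1$ elements.

Let $E$ be the set of pairs $\{i,j\}$ at which $Y+uu^T$ vanishes. These are off-diagonal positions, since $Y$ has positive diagonal, and each of them meets $S$. The matrix $Y+uu^T$ is in the relative interior of $\Psi_0$. Hence the kernel of the linear map
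$$\Lambda:\mathcal S(L)\to\mathbb R^E,\qquad Z\mapsto(Z_{ij})_{\{i,j\}\in E},$$
is the span of $\Psi_0$. Therefore
$$\operatorname{rank}\Lambda=\tfrac12r(r+1)-2.\tag{2}$$

*Step 2: larger faces.* For $s\in S$, let $E_s$ be the set of pairs $\{s,j\}\in E$ with $j\notin S$. The sets $E_s$ are pairwise disjoint. Let $\Psi_s\supset\Psi_0$ be the face of $\Pi$ consisting of the matrices which vanish on $E\setminus E_s$. We claim that
$$\dim\Psi_s\ge r+1.\tag{3}$$

Choose $v\in L$ with $v_s=1$ and $v_i=0$ for $i\in S\setminus\{s\}$. Adding a large multiple of $u$, we may assume $v\ge0$. Every pair in $E\setminus E_s$ meets $S\setminus\{s\}$, where both $u$ and $v$ vanish. So $\Psi_s$ contains $uu^T$, $vv^T$ and $N=uv^T+vu^T$.

The matrix $N$ is indefinite, so it lies neither in $\mathcal W$ nor in $\mathcal{CP}^n$. Hence $Z=(1-t)Y+tN$ is completely positive for some $t\in(0,1)$.

Let $L'$ be the span of all $w\in K_L$ with $ww^T\in\Psi_s$. It contains $u$, $v$ and the range of $Z$. It therefore contains the range of $Y$, and $L'=L$. Extend $u,v$ to a basis of $L$ consisting of such vectors $w$. The $r$ corresponding matrices $ww^T$, together with $N$, are linearly independent. This proves (3).

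*Step 3: the count.* By (3), the image of the span of $\Psi_s$ under $\Lambda$ has dimension at least $r-1$. These $r-1$ images are supported on the disjoint sets $E_s$, so their sum is direct. Comparing with (2) gives
$$(r-1)^2\le\tfrac12r(r+1)-2,$$
that is, $(r-2)(r-3)\le0$. Hence $r=3$. □

**Lemma 5.2.** *Every matrix in $\mathcal B^n_3$ is joined by a path in $\mathcal B^n$ to a matrix with only five non-zero rows.*

*Proof.* By Lemma 2.3 we may start from $X\in\mathcal B^n_{3,+}$, with range $L$. Choose a circumscribed form $q$ with $\langle q,X\rangle<0$. Let $P\subset K_L$ be the cone spanned by five extreme rays on which $q$ vanishes, and write $P=\{m_1\ge0,\dots,m_5\ge0\}$.

Apply Lemma 3.2 to the image of $L$ in $\mathbb R^5$ under $(m_1,\dots,m_5)$. We get a positive semi-definite $Y\in\mathcal S(L)$ with $\langle m_im_j,Y\rangle\ge0$ for all $i,j$, and $\langle q,Y\rangle<0$.

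Call a tuple $\lambda=(\lambda_1,\dots,\lambda_n)$ of linear forms on $L$ *admissible* if $P\subset\{\lambda\ge0\}\subset K_L$. For such a tuple, the matrix $Y(\lambda)=(\langle\lambda_i\lambda_j,Y\rangle)_{ij}$ is doubly nonnegative. It is the image of $Y$ under the injective map $\lambda:L\to\mathbb R^n$. If it were completely positive, $Y$ would be a sum of matrices $uu^T$ with $u\in K_L$, contradicting $\langle q,Y\rangle<0$. So $Y(\lambda)\in\mathcal B^n$.

The tuple $\ell$ is admissible, with $Y(\ell)=Y$, and the segment $[X,Y]$ lies in $\mathcal B^n$. It remains to move $\ell$ through admissible tuples.

View the cones as oriented polygons. Each vertex $w$ of $P$ is a vertex of every polygon between $P$ and $K_L$. Let $\lambda_a$ and $\lambda_b$ define the sides of the current polygon which enter and leave $w$. Let $m_i$ define the side of $P$ which leaves $w$. Replace $\lambda_b$ by $(1-t)\lambda_b+tm_i$, $0\le t\le1$. The old form $\lambda_b$ is a nonnegative combination of $\lambda_a$ and the new form. So the polygon only shrinks, and it still contains $P$.

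After doing this at all five vertices, five of the forms are $m_1,\dots,m_5$. The others are then redundant and can be scaled to zero. □

## 6 Main results

**Theorem 6.1.** *The sets $\mathcal E^n$ and $\mathcal B^n$ are homotopy equivalent, and the following holds for each of them.*

*(i) For $n=5$ there are exactly twelve components, all contractible.*

*(ii) For $n=6$ the set is homotopy equivalent to the closed non-orientable surface $\Sigma$ of genus 50.*

*(iii) For every $n\ge6$ the set is path-connected.*

*Proof.* For $n\in\{5,6\}$, Lemmas 2.1, 2.3, 4.5 and Corollary 3.3 give homotopy equivalences
$$\mathcal E^n\xrightarrow{\ f\ }\mathcal B^n\longleftarrow\mathcal B^n_{3,+}\longrightarrow\mathcal G^n\longleftarrow\mathcal C^n,\tag{4}$$
all of which are $S_n$-equivariant maps. Now (i) and (ii) follow from Lemma 3.4.

Let $n\ge6$. For each set of six indices, the matrices of $\mathcal B^n$ which vanish outside the corresponding principal submatrix form a copy of $\mathcal B^6$. It is connected by (ii). Two copies intersect if their index sets share five elements, so the union of all copies is connected. By Lemmas 5.1 and 5.2, this union meets every component. □

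Since $S_5$ permutes the components of $\mathcal E^5$ transitively, each contains exactly one of the twelve permuted Horn matrices.

So far we have not used the classification in [1]. We now use one of its cases to exhibit the surface. For $\phi\in\mathbb R^6$, with indices taken modulo 6, let $T(\phi)\in\mathcal S^6$ have unit diagonal and entries
$$T_{i,i+1}=-\cos\phi_i,\qquad T_{i,i+2}=\cos(\phi_i+\phi_{i+1}),$$
$$T_{i,i+3}=-\cos\max\{\phi_i+\phi_{i+1}+\phi_{i+2},\ \phi_{i+3}+\phi_{i+4}+\phi_{i+5}\}.$$
Up to a cyclic shift of the indices, this is the matrix of case 13.1 or 13.2 in [1]. By [1, Theorem 5.1], it is an exceptional extremal copositive matrix whenever
$$\phi_i>0,\qquad\phi_i+\phi_{i+1}<\pi\quad\text{for all } i,\qquad\pi<\textstyle\sum_i\phi_i<2\pi.\tag{5}$$

We define a map $\Theta:\Sigma\to\mathcal E^6$ cell by cell.

*Hexagons.* Identify the cell of the hexagon $123456$ with the union of the segments joining $\frac\pi4\mathbf 1$ to the closed polygonal line through $\pi e_1,\dots,\pi e_6$. Here $\pi e_i$ corresponds to the vertex obtained by merging $i$ and $i+1$. Put $\Theta=T$ on this cell. The definition respects the dihedral symmetry, so it extends equivariantly to all hexagonal cells.

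Interior points of the cell satisfy (5), and boundary points give copositive matrices by continuity. On the edge $(123456,a)$, which joins $\pi e_{a-1}$ and $\pi e_a$, substitution shows that deleting row and column $a$ leaves the Horn matrix of the remaining 5-cycle. So these matrices are exceptional too.

At a vertex, the entry $T_{ij}$ is $-1$ if $i$ and $j$ lie in neighbouring nodes of the doubled pentagon, and $+1$ otherwise. This is case 14 of [1], and it does not depend on the hexagon used.

*Pentagons.* Let $\tau$ be a pentagon with missing index $a$. On the boundary of its cell, $\Theta$ is already defined and always contains the Horn matrix of $\tau$ as a principal submatrix. Extend $\Theta$ radially by scaling row and column $a$ to zero at the centre.

**Theorem 6.2.** *The map $\Theta:\Sigma\to\mathcal E^6$ is a homotopy equivalence. The same holds for every continuous $S_6$-equivariant map $\Sigma\to\mathcal E^6$.*

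*Proof.* For a connected space $Y$ with an action of $S_6$, let $\Gamma(Y)$ be the group of pairs consisting of a permutation and a lift of it to the universal cover. This is an extension of $S_6$ by $\pi_1(Y)$. An equivariant map induces a homomorphism of extensions, which is an isomorphism if the map is a homotopy equivalence. By (4) and Lemma 3.4, $\Gamma(\mathcal E^6)$ is isomorphic over $S_6$ to $\Gamma=\Gamma(\Sigma)$. So an equivariant map $\Sigma\to\mathcal E^6$ induces an endomorphism $\theta$ of $\Gamma$ over $S_6$. We show that $\theta$ is an automorphism.

Divide $\Sigma$ into triangles, each spanned by a vertex and the centres of a pentagonal and a hexagonal cell at this vertex. The triangles correspond to edges $(\sigma,a)$ with a chosen endpoint, that is, to linear orderings of the six indices. So $S_6$ permutes the 720 triangles simply transitively. The numbers of triangles meeting at the three kinds of corners are 4, 10 and 12.

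Give each triangle the hyperbolic metric with angles $\frac\pi2,\frac\pi5,\frac\pi6$. Then $\Gamma$ is the group generated by the reflections $s_1,s_2,s_3$ in the sides of one tile of the resulting tessellation of the hyperbolic plane. Each finite subgroup of $\Gamma$ fixes a point, and so lies in a dihedral group of order 4, 10 or 12.

The kernel of $\theta$ lies in the torsion-free group $\pi_1(\Sigma)$. Hence $\theta$ is injective on finite subgroups. Each $s_i$ generates, together with another $s_j$, a non-abelian finite dihedral group. A half-turn is central in any finite subgroup of $\Gamma$ containing it, so the involution $\theta(s_i)$ must be a reflection.

The mirrors of the $\theta(s_i)$ are distinct lines of the tessellation and meet pairwise. They are not concurrent, because no finite subgroup has elements of both orders 5 and 6. So they bound a triangle with angles $\frac\pi2,\frac{a\pi}5,\frac{b\pi}6$, where $a,b$ are positive integers. The angle sum is less than $\pi$, which forces $a=b=1$. The triangle thus has the area of a tile, and so it is a tile. Hence $\theta$ is conjugation by an element of $\Gamma$.

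It follows that the given map induces an isomorphism of fundamental groups. Both spaces are aspherical by Theorem 6.1(ii), so the map is a homotopy equivalence. □

## 7 Conclusion

From order 6 on, the padded Horn matrix is the only exceptional copositive matrix up to deformation. In order 6 the deformations are far from unique. Their homotopy classes are governed by a hyperbolic surface group, and $H_1(\mathcal E^6;\mathbb Z)\cong\mathbb Z^{49}\oplus\mathbb Z/2$. Among the families in [1], case 13 with its scaled limits already carries the whole homotopy type.

The surface does not survive in large orders. If $A_H$ is the Horn matrix, then the segments from $A\oplus0$ to $A\oplus A_H$ and on to $0\oplus A_H$ show that the inclusion $\mathcal E^n\to\mathcal E^{n+5}$ is null-homotopic. Is $\mathcal E^7$ already simply connected? Is $\mathcal E^n$ $k$-connected once $n$ is large in terms of $k$? The retraction of Section 4 does not extend directly, since $\mathcal{DNN}^7$ has extremal elements of ranks 4 and 5 [8]. An answer might come from a version of the count in Lemma 5.1 for faces of higher dimension.
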